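# A Short Lyapunov Proof of the Bin–Marconi Theorem on Postprocessing Output Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bin and Marconi studied multivariable minimum-phase nonlinear systems in partial normal form. Under two controllability conditions, they showed that a regulator with a Lipschitz postprocessing internal model can be tuned, semiglobally, so that the asymptotic error is at most any prescribed positive multiple of the internal model mismatch. We give a short proof of this theorem. In each output channel, the gains of the stabilizer and of the internal model are read off a single Hurwitz polynomial. One quadratic Lyapunov inequality, applied twice, then yields both the attractor and the error bound. As in the original proof, the controllability condition on the attractor is understood with bounds independent of the last feedback gain. An example shows that the original tuning and ours can both fail otherwise.

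## I. Introduction

In output regulation, one seeks a feedback that drives some outputs of a plant to zero in spite of references and disturbances produced by an autonomous exosystem. For linear plants, Francis, Wonham and Davison [1], [2] showed that robust regulation rests on an internal model of the exosystem. For nonlinear plants, Byrnes and Isidori described the steady state by means of limit sets [3], and nonlinear internal models were built on this basis in [4], [5].

An internal model is called *postprocessing* when it is driven by the regulation error and its state is passed to the stabilizer. Nonlinear designs of this kind were given in [6]–[8]. Bin and Marconi [9] extended them to plants with more inputs than errors, and with auxiliary measurements that may be nonzero in steady state. Their main result [9, Theorem 2] bounds the asymptotic error by $\varepsilon\bar\delta$. Here $\varepsilon>0$ is prescribed, and $\bar\delta$ measures how far the ideal steady-state signal is from solving the equation of the internal model.

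The proof in [9] treats the internal model and each of the $r$ output channels as separate subsystems, with $r+2$ high-gain parameters chosen one after another. It requires an induction over the channels, input-to-state estimates for the subsystems, and four small-gain arguments. The closest related result [10], which concerns an adaptive regulator for uncoupled chains of integrators, also relies on nested gains and small-gain arguments. We know of no other proof of the theorem.

In this paper we put the internal model and all the channels on the same time scale. On the surface where the control vanishes, a nominal channel and its internal model obey one scalar differential equation, whose coefficients can all be assigned. A rescaling by powers of one parameter $g$ then dominates both the nonlinearity of the model and the couplings between channels. A second parameter $\ell$ pushes the state towards that surface. The outcome is one differential inequality for a quadratic form (Lemma 1). Applied to the closed loop, it gives the attractor. Applied to the deviation from the ideal steady state, it gives the error bound. No induction over the channels and no small-gain theorem is needed.

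The regulator structure, the mismatch, the assumptions, and the plan of proving boundedness first are those of [9]. The individual tools are also known. The domination of a Lipschitz internal model by scaling, and the backward-time argument on the limit set, appear in [4]. Stabilizing the plant and the internal model as one system goes back to [2], [11], and taking integral and derivative gains from one polynomial is customary in generalized PI control [12]. Channel-dependent powers of a single gain are used in multi-output observers [13], and level-set arguments are standard in semiglobal stabilization [14]. Our contribution is a tuning under which these tools reduce the theorem to a single estimate.

One assumption of [9] concerns the attractor, which itself depends on the gains. We use it with the uniformity in $\ell$ that is implicit in the original proof, and make this precise in Remark 2.

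*Notation.* We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. For a compact set $X$ we let $|X|:=\max_{x\in X}|x|$, and for a signal we let $|x|_{[0,t)}:=\sup_{0\le\tau<t}|x(\tau)|$. Matrix inequalities are between symmetric matrices, and sets of initial conditions are nonempty. For a locally Lipschitz differential equation, $\Omega(X)$ is the set of all limits of sequences $x_n(t_n)$, where $t_n\to\infty$ and the $x_n$ are solutions starting in $X$. We use the following standard fact [3, Lemma 2.1].

**Theorem 1.** *If the solutions starting in $X$ remain in one compact set for all $t\ge0$, then $\Omega(X)$ is nonempty and compact, and it attracts them uniformly. Through each of its points passes a solution defined on $\mathbb R$ and contained in $\Omega(X)$.*

## II. The Framework

The plant and the exosystem are

$$
\dot w=s(w),\qquad \dot x=f(w,x)+b(w,x)u, \tag{1}
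$$

with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$, and $s,f,b$ locally Lipschitz. The state $w$ ranges in a compact forward invariant set $W$. The output $y=\operatorname{col}(e,y_a)\in\mathbb R^{n_y}$ consists of the regulation error $e\in\mathbb R^{n_e}$ and the auxiliary measurements $y_a$.

The plant has a partial normal form with $r$ channels. Channel $i$ consists of smooth $\mathbb R^{p_i}$-valued functions $\xi^i_1,\dots,\xi^i_{N_i-1},\zeta^i$ of $(w,x)$, and we also write $\xi^i_{N_i}:=\zeta^i$. The vector $\xi$ collects the $\xi^i_j$ with $j<N_i$, and $\zeta$ collects the $\zeta^i$. Along the solutions of (1),

$$
\dot\xi^i_j=\xi^i_{j+1}+\Gamma^i_j,\qquad 1\le j<N_i, \tag{2a}
$$

$$
\dot\zeta=q(w,x)+B(w,x)u. \tag{2b}
$$

Here $\Gamma^i_j$ is a fixed linear function of the variables of channels $1,\dots,i-1$, while $q=(\partial_w\zeta)s+(\partial_x\zeta)f$ and $B=(\partial_x\zeta)b$. The output is $y=\operatorname{col}(\xi^1_1,\dots,\xi^r_1)$, and $e$ is formed by its first $r_e$ blocks. Superscripts $e$ and $a$ refer to the first $r_e$ channels and to the remaining ones, respectively.

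**Assumption 1.** There are $\beta$ of class $KL$ and $\rho_0,\rho_1$ of class $K$ such that every solution of (1) with a locally bounded input satisfies, while it exists,

$$
|x(t)|\le\beta(|x(0)|,t)+\rho_0\big(|w|_{[0,t)}\big)+\rho_1\big(|(\xi,\zeta)|_{[0,t)}\big).
$$

**Assumption 2.** There are a matrix $\mathcal L\in\mathbb R^{n_u\times n_y}$, a symmetric $C^1$ matrix function $\mathcal P(w,x)$, and constants $\underline\lambda,\bar\lambda>0$ such that, with $D:=B\mathcal L$, the following hold on $W\times\mathbb R^{n_x}$:

- (a) $\underline\lambda I\le\mathcal P\le\bar\lambda I$;
- (b) the derivative of $\mathcal P$ along $b(w,x)u$ vanishes for every $u$;
- (c) $D^\top\mathcal P+\mathcal PD\ge I$.

**Remark 1.** This is the setting of [9], where (2a) is written $\dot\xi=F\xi+H\zeta$ with $F$ and $H$ block lower triangular. We do not need the further requirements of [9] that $q(0,0)=0$ and that $\rho_1$ be locally Lipschitz. We also allow $N_i=1$ and, below, $d=1$.

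## III. The Postprocessing Regulator

### A. Structure and Gains

Fix $d\ge1$. The regulator of [9] has state $\eta=\operatorname{col}(\eta_1,\dots,\eta_d)$, with $\eta_k\in\mathbb R^{n_e}$, and equations

$$
\begin{aligned}
\dot\eta&=\operatorname{col}\big(\eta_2,\dots,\eta_d,\phi(\eta)\big)+Ge,\\
u&=\mathcal L\big(\mathcal K_\xi\xi+\mathcal K_\zeta\zeta+\mathcal K_\eta\eta_1\big),
\end{aligned} \tag{3}
$$

where $G=\operatorname{col}(G_1,\dots,G_d)$ and $\mathcal K_\eta=\operatorname{col}(\mathcal K'_\eta,0)$, with $\mathcal K'_\eta\in\mathbb R^{n_e\times n_e}$ invertible. The function $\phi$ is given, and satisfies

$$
\phi(0)=0,\qquad |\phi(\eta)-\phi(\eta')|\le L_\phi|\eta-\eta'|\quad\text{for all }\eta,\eta'. \tag{4}
$$

We choose the gains as follows. Let $d_i:=d$ for $i\le r_e$, and $d_i:=0$ otherwise. Define the numbers $a^i_j$ and $h^i_k$ by splitting one polynomial into its upper and lower parts:

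$$
(\lambda+1)^{N_i-1+d_i}=\lambda^{d_i}\sum_{j=1}^{N_i}a^i_j\lambda^{j-1}+\sum_{k=1}^{d_i}h^i_k\lambda^{d_i-k}. \tag{5}
$$

In particular, $a^i_{N_i}=1$. Let $\nu_i:=N_{i+1}+\dots+N_r$, with $\nu_r=0$. Partition $\eta_k$ into blocks $\eta^i_k\in\mathbb R^{p_i}$, $i\le r_e$, and put $\eta^i_1:=0$ for $i>r_e$. For $g\ge1$ and $\ell>0$, set

$$
\begin{aligned}
G_k&:=\operatorname{diag}\big(g^{\nu_i+N_i+k-d}\,h^i_kI_{p_i}\;:\;i\le r_e\big),\\
\sigma^i&:=\sum_{j=1}^{N_i}g^{N_i-j}a^i_j\,\xi^i_j+g^{d-1-\nu_i}\eta^i_1,\\
u&:=-\ell\mathcal L\sigma,\qquad \sigma:=\operatorname{col}(\sigma^1,\dots,\sigma^r).
\end{aligned} \tag{6}
$$

This has the form (3), with $\mathcal K_\xi$ block diagonal, $\mathcal K_\zeta=-\ell I$, and $\mathcal K'_\eta$ diagonal and invertible.

### B. Existence of an Attractor

**Proposition 1.** *Let Assumptions 1 and 2 and condition (4) hold. Fix a sufficiently large $g$, and compact sets $X\subset\mathbb R^{n_x}$ and $\mathcal H\subset\mathbb R^{dn_e}$. There are a compact set $\mathcal C$ and a constant $c_0$, both independent of $\ell$, with the following property. For all large $\ell$, the solutions of (1), (3), (6) starting in $W\times X\times\mathcal H$ exist and stay in $\mathcal C$ for all $t\ge0$, and $|(\xi,\zeta,\eta)|\le c_0/\sqrt\ell$ on*

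$$
\mathcal A:=\Omega(W\times X\times\mathcal H). \tag{7}
$$

The proof is in Section V-A. By Theorem 1, the set $\mathcal A$ is compact, invariant and uniformly attractive. We denote by $\mathcal O$ its projection on the $(w,x)$ coordinates.

### C. The Internal Model Mismatch

Partition $q$, $D$, $\mathcal K_\xi$ and $\mathcal K_\zeta$ into their $e$ and $a$ blocks. The remaining assumptions of [9] are the following.

**Assumption 3.** The maps $s$, $f$, $b$ have continuous derivatives up to order $d$.

**Assumption 4.** There is a symmetric matrix function $\mathcal M(w,x)$, of class $C^1$ near $\mathcal O$, such that the following hold on $\mathcal O$:

- (a) $\mathcal M>0$;
- (b) the derivative of $\mathcal M$ along $b(w,x)u$ vanishes for every $u$;
- (c) $(D^{e,e})^\top\mathcal M+\mathcal MD^{e,e}\ge I$.

**Remark 2.** Since $\mathcal O$ depends on the gains, Assumption 4 needs a quantifier. By compactness, $\mathcal M$, $\mathcal M^{-1}$ and $\dot{\mathcal M}=(\partial_w\mathcal M)s+(\partial_x\mathcal M)f$ are bounded on $\mathcal O$. *Throughout, Assumption 4 means that, with the other parameters fixed, (a)–(c) hold for all large $\ell$ and these three bounds are independent of $\ell$.* It is used in this way in [9, Section V-B], where the bounds are fixed first and $\ell$ is then taken large in terms of them. Sections IV and VI discuss this point. Neither is needed for the proof.

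The ideal value $\eta_1^\star(w,x)$ of $\eta_1$ is the one that gives $\dot\zeta^e=0$ when $\xi^e$ and $\zeta^e$ are set to zero in the feedback. As in [9], it is defined by

$$
\begin{aligned}
D^{e,e}\mathcal K'_\eta\eta^\star_1={}&-q^e-D^{e,e}\big(\mathcal K^{e,a}_\xi\xi^a+\mathcal K^{e,a}_\zeta\zeta^a\big)\\
&-D^{e,a}\big(\mathcal K^{a,a}_\xi\xi^a+\mathcal K^{a,a}_\zeta\zeta^a\big).
\end{aligned} \tag{8}
$$

Along the solutions in $\mathcal A$, let

$$
\eta^\star:=\operatorname{col}\big(\eta_1^\star,\dot\eta_1^\star,\dots,\eta_1^{\star(d-1)}\big),\qquad \delta:=\phi(\eta^\star)-\eta_1^{\star(d)}. \tag{9}
$$

The *worst-case mismatch* $\bar\delta$ is the supremum of $|\delta(t)|$ over all these solutions and all times.

These quantities are well defined. Assumption 4(c) makes $D^{e,e}$ invertible on $\mathcal O$, so $\eta_1^\star$ is $C^d$ near $\mathcal O$ by Assumption 3. Differentiating along (1) and (3), we see that for $k\le d$ its $k$-th time derivative is a $C^{d-k}$ function of $(w,x,\eta_1,\dots,\eta_k)$. Hence $\eta^\star$ and $\delta$ are continuous functions on the compact set $\mathcal A$, and are bounded.

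### D. The Asymptotic Error Bound

We can now state the main result of [9], which is proved in Section V-B.

**Theorem 2.** *Let Assumptions 1–4 hold, the last in the sense of Remark 2, and let $\phi$ satisfy (4). Given compact sets $X\subset\mathbb R^{n_x}$, $\mathcal H\subset\mathbb R^{dn_e}$ and a number $\varepsilon>0$, choose the gains of (3) by (6), with first $g$ and then $\ell$ sufficiently large. Then the set $\mathcal A$ in (7) is compact and uniformly attracts the closed-loop solutions starting in $W\times X\times\mathcal H$. These solutions satisfy, uniformly with respect to their initial conditions,*

$$
\limsup_{t\to\infty}|e(t)|\le\varepsilon\bar\delta. \tag{10}
$$

In particular, regulation is asymptotic when $\bar\delta=0$. Although $\bar\delta$ depends on the gains, the same tuning also makes the error small in absolute terms: by Proposition 1, $\limsup_{t\to\infty}|e(t)|\le\varepsilon$ for large $\ell$.

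## IV. Example

This example displays the gains (6) in a concrete case. It also shows why Remark 2 is needed, both here and in [9].

Identify $\mathbb R^2$ with $\mathbb C$. Let $\dot w=\mathrm iw$ on the unit circle $W$, let $x=(e,\dot e,y_a,\dot y_a)\in\mathbb C^4$, and consider

$$
\ddot e=\psi u_1+u_2,\qquad \ddot y_a=w-u_1+u_2,\qquad \psi:=-\theta(e)\overline w .
$$

Here $\theta$ is smooth, compactly supported, and equal to the identity near $0$. Assumptions 1 and 3 clearly hold. For $\psi=0$, the eigenvalues of $B$ have real part $1/2$. So if $\sup|\theta|$ is small, Assumption 2 holds with $\mathcal L=I$ and a constant $\mathcal P$.

Take $d=4$, $\phi=0$, real scalar gains $G_j$, and $u=-\ell\sigma$, where

$$
\sigma^1=\dot e+ae+k\eta_1,\qquad \sigma^2=\dot y_a+a'y_a,\qquad a'>0 .
$$

Suppose that $\pi(\lambda):=\lambda^4(\lambda+a)+k\sum_{j=1}^4G_j\lambda^{4-j}$ is Hurwitz and that $\operatorname{Re}\pi(\mathrm i)>0$. Both tunings meet these conditions:

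- Formula (6) gives $a=5g$, $k=a'=g$ and $G=\operatorname{col}(10g,10g^2,5g^3,g^4)$. Thus $\pi(\lambda)=(\lambda+g)^5$, and it suffices to take $g$ large.
- The tuning of [9] has $a=k$ and $\pi(\lambda)=\lambda^5+kg^4h(\lambda/g)$, with $h$ a monic Hurwitz polynomial of degree four. It suffices to take $g$ and then $k$ large.

For large $\ell$, substitution shows that the closed loop has the periodic solution

$$
e=-\frac{w}{\ell\pi(\mathrm i)},\qquad y_a=0,\qquad u=\operatorname{col}(w,0),
$$

with $\eta$ proportional to $w$. Let $z$ and $\tilde\sigma$ be the deviations of $(e,\eta,y_a)$ and $\sigma$ from their values on this solution, for the same $w$. Then

$$
\dot z=Mz+O(|\tilde\sigma|),\qquad \dot{\tilde\sigma}=-\ell D\tilde\sigma+O(|z|+|\tilde\sigma|).
$$

The matrix $M$ is Hurwitz, since its eigenvalues are $-a'$ and the roots of $\pi$. The implied constants do not depend on $\ell$, since $\theta$ is Lipschitz and the periodic input has norm one. If $M^\top P+PM=-I$, the derivative of $z^\top Pz+\tilde\sigma^\top\mathcal P\tilde\sigma$ is at most

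$$
-|z|^2-\ell|\tilde\sigma|^2+O\big(|\tilde\sigma|(|z|+|\tilde\sigma|)\big),
$$

which is negative definite for large $\ell$. Hence $\mathcal A$ is the periodic orbit.

On this orbit, $D^{e,e}=\psi=1/(\ell\pi(\mathrm i))$. Items (a)–(c) of Assumption 4 therefore hold with $\mathcal M=I/(2\operatorname{Re}\psi)$, whose size on $\mathcal O$ grows like $\ell$. Equation (8) gives $\eta_1^\star=0$, so $\bar\delta=0$, and yet $e$ does not tend to zero. Thus, without the uniformity of Remark 2, the bound (10) can fail for both tunings, however large $\ell$ is.

## V. Proofs

Introduce the scaled variables

$$
\hat\xi^i_j:=g^{\nu_i+N_i-j}\xi^i_j\quad(1\le j\le N_i),\qquad \hat\eta_k:=g^{d-k}\eta_k. \tag{11}
$$

Let $z$ collect, channel by channel, the $\hat\xi^i_j$ with $j<N_i$ and the $\hat\eta^i_k$. By (6), $\sigma-\zeta$ is a linear function of $z$. So $(\xi,\zeta,\eta)\mapsto(z,\sigma)$ is a linear isomorphism, which depends on $g$ but not on $\ell$.

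Both proofs concern signals that obey (2a) together with

$$
\begin{aligned}
\dot\eta&=\operatorname{col}(\eta_2,\dots,\eta_d,v)+Ge,\qquad |v|\le L_\phi|\eta|+\bar v,\\
\dot\zeta&=q-\ell D\sigma .
\end{aligned} \tag{12}
$$

Here $v$, $q$ and $D$ are arbitrary continuous functions of time, and $\bar v\ge0$ is a constant. The following lemma is proved in the Appendix by a direct computation.

**Lemma 1.** *There are a matrix $P\ge2I$ and thresholds $g_0(\varepsilon)$ and $\ell_0(\varepsilon,g,m)$ with the following property. Let $\varepsilon>0$, $m\ge2$, $g\ge g_0(\varepsilon)$ and $\ell\ge\ell_0(\varepsilon,g,m)$. Suppose that (2a) and (12) hold on an interval, and that $S(t)$ is a symmetric $C^1$ matrix with*

$$
2I\le S\le mI,\qquad \dot S\le\tfrac\ell2I,\qquad D^\top S+SD\ge I. \tag{13}
$$

*Then $V:=z^\top Pz+\sigma^\top S\sigma$ satisfies $|e|^2\le V$ and*

$$
\dot V\le-V+\varepsilon^2\bar v^2+\frac{4m^2}{\ell}|q|^2. \tag{14}
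$$

*The same holds if only the first $r_e$ channels are retained, with the corresponding block of $P$.*

### A. Proof of Proposition 1

Fix $g\ge g_0(1)$. Multiplying $\mathcal P$ by a constant larger than one, we may assume that $2I\le\mathcal P\le mI$ for some $m$. The function

$$
V:=z^\top Pz+\sigma^\top\mathcal P(w,x)\sigma
$$

does not involve $\ell$, and $|(\xi,\zeta,\eta)|\le\gamma\sqrt V$ for some $\gamma=\gamma(g)$. Choose $\bar V$ larger than the maximum of $V$ on $W\times X\times\mathcal H$. Up to the first time at which $V=\bar V$, Assumption 1 confines the solution to the compact set

$$
\mathcal C:=\Big\{w\in W,\ \ |x|\le\beta(|X|,0)+\rho_0(|W|)+\rho_1\big(\gamma\sqrt{\bar V}\big),\ \ |\eta|\le\gamma\sqrt{\bar V}\Big\}.
$$

By Assumption 2(b), $\dot{\mathcal P}=(\partial_w\mathcal P)s+(\partial_x\mathcal P)f$. Hence $|q|$ and $|\dot{\mathcal P}|$ are bounded on $\mathcal C$ by a constant $Q$ independent of $\ell$. Take

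$$
\ell>\max\big\{\ell_0(1,g,m),\ 2Q,\ 4m^2Q^2/\bar V\big\}.
$$

Up to that first time, Lemma 1 applies with $v=\phi(\eta)$, $\bar v=0$ and $S=\mathcal P$. It gives $\dot V\le-V+4m^2Q^2/\ell$, so

$$
V(t)\le \exp(-t)V(0)+\big(1-\exp(-t)\big)\frac{4m^2Q^2}{\ell}<\bar V .
$$

Thus $V$ never reaches $\bar V$. The solution stays in $\mathcal C$, and therefore exists for all $t\ge0$. The same estimate gives $V\le4m^2Q^2/\ell$ on $\mathcal A$, which proves the proposition with $c_0=2\gamma mQ$. ∎

### B. Proof of Theorem 2

Fix $g\ge\max\{g_0(1),g_0(\varepsilon)\}$. For large $\ell$, Proposition 1 and Theorem 1 show that $\mathcal A$ is compact, invariant and uniformly attractive. By Assumption 4, there are a fixed multiple $S$ of $\mathcal M$ and a constant $m$ such that, for all large $\ell$, (13) holds along the solutions in $\mathcal A$ with $D^{e,e}$ in place of $D$. Fix such an $\ell$, with $\ell\ge\ell_0(\varepsilon,g,m)$.

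Take any point of $\mathcal A$, and consider the solution in $\mathcal A$, defined on $\mathbb R$, that passes through it at time $0$. Let $\tilde\eta:=\eta-\eta^\star$. By (3) and (9),

$$
\dot{\tilde\eta}=\operatorname{col}(\tilde\eta_2,\dots,\tilde\eta_d,v)+Ge,\qquad v:=\phi(\eta)-\phi(\eta^\star)+\delta,
$$

and $|v|\le L_\phi|\tilde\eta|+\bar\delta$.

Let $\tilde\sigma^e$ be obtained from $\sigma^e$ by replacing $\eta_1$ with $\tilde\eta_1$, so that $\ell\tilde\sigma^e=\ell\sigma^e+\mathcal K'_\eta\eta_1^\star$. For the gains (6), equation (8) reads $q^e-\ell D^{e,a}\sigma^a=-D^{e,e}\mathcal K'_\eta\eta^\star_1$. Therefore

$$
\dot\zeta^e=q^e-\ell D^{e,a}\sigma^a-\ell D^{e,e}\sigma^e=-\ell D^{e,e}\tilde\sigma^e .
$$

By triangularity, the equations (2a) of the first $r_e$ channels involve no other channel. So $(\xi^e,\zeta^e,\tilde\eta)$ satisfies (2a) and (12) for these channels, with $q=0$, $D=D^{e,e}$ and $\bar v=\bar\delta$. By Lemma 1, the corresponding function $V$ satisfies

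$$
|e|^2\le V,\qquad \dot V\le-V+\varepsilon^2\bar\delta^2\qquad\text{on }\mathbb R .
$$

Hence $|e(0)|^2\le\exp(-T)V(-T)+\varepsilon^2\bar\delta^2$ for every $T>0$. The solution and $\eta^\star$ are bounded on $\mathbb R$, and so is $V$. Letting $T\to\infty$ gives $|e(0)|\le\varepsilon\bar\delta$.

Thus $|e|\le\varepsilon\bar\delta$ on $\mathcal A$. Since $e$ is a continuous function of the state, and $\mathcal A$ is compact and uniformly attractive, (10) holds uniformly. ∎

## VI. On the Controllability Assumption

The uniformity in Remark 2 is automatic if a single map $\mathcal M$ has the properties of Assumption 4 on a closed set that contains $\mathcal O$ for all large $\ell$. Indeed, the intersection of that set with the projection of $\mathcal C$ is compact and independent of $\ell$. This covers the case $y=e$, where $\mathcal M=\mathcal P$ works. It also covers the cases of [9, Section VI], where $\mathcal M$ is constructed on all of $W\times\mathbb R^{n_x}$.

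Alternatively, Assumption 4 can be replaced by a condition in which the gains do not appear.

**Proposition 2.** *Let Assumptions 1–3 and condition (4) hold. Suppose that $-D^{e,e}$ is Hurwitz at every point of*

$$
Z:=\big\{(w,x)\;:\;w\in W,\ \ \xi=0,\ \ \zeta=0,\ \ |x|\le\rho_0(|W|)\big\}.
$$

*Then the conclusion of Theorem 2 holds.*

*Proof.* Fix $g$ as in Section V-B. Apply Assumption 1 to the solutions in $\mathcal A$, with the initial time tending to $-\infty$. By Proposition 1, this gives $|x|\le\rho_0(|W|)+\rho_1(c_0/\sqrt\ell)$ on $\mathcal O$, where also $|(\xi,\zeta)|\le c_0/\sqrt\ell$. For large $\ell$, the set $\mathcal O$ therefore lies in a fixed compact neighborhood of $Z$ on which $-D^{e,e}$ is Hurwitz.

On that neighborhood, the solution $\mathcal M$ of $(D^{e,e})^\top\mathcal M+\mathcal MD^{e,e}=I$ is positive definite and $C^1$. On $\mathcal A$ we have $u=-\ell\mathcal L\sigma=O(\sqrt\ell)$, and hence $\dot{\mathcal M}=O(\sqrt\ell)$. So a fixed multiple of $\mathcal M$ satisfies (13), with $D^{e,e}$ in place of $D$, for all large $\ell$. This property and the invertibility of $D^{e,e}$ are the only consequences of Assumption 4 used in Sections III-C and V-B. ∎

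## VII. Conclusion

Once the stabilizer and the internal model are tuned from a common polynomial, the regulation theorem of Bin and Marconi follows from one quadratic inequality and two gain parameters, whatever the number of channels. The design remains a high-gain, partial-state feedback for minimum-phase plants. As in [9], finding a function $\phi$ with $\bar\delta=0$ is a separate problem.

## Appendix: Proof of Lemma 1

The argument is the same for all $r$ channels and for the first $r_e$, and we take the larger of the resulting thresholds. We write $c$ for constants that depend only on the data in (2a), $d$ and $L_\phi$. We write $C$ for constants that may also depend on $g$ and $m$. Neither depends on $\ell$.

*The scaled equations.* Put $\hat\eta_{d+1}:=0$, and let $v^i_k$ be the $i$-th block of $v$ if $k=d$, and zero otherwise. By (6) and (11),

$$
\begin{aligned}
\dot{\hat\xi}{}^i_j&=g\,\hat\xi^i_{j+1}+g^{\nu_i+N_i-j}\Gamma^i_j, && 1\le j<N_i,\\
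\dot{\hat\eta}{}^i_k&=g\big(\hat\eta^i_{k+1}+h^i_k\hat\xi^i_1\big)+v^i_k, && 1\le k\le d_i,\\
g^{\nu_i}\sigma^i&=\textstyle\sum_{j=1}^{N_i}a^i_j\hat\xi^i_j+\hat\eta^i_1 .
\end{aligned} \tag{15}
$$

Use the last line to eliminate $\hat\xi^i_{N_i}$, noting that $|\hat\xi^i_{N_i}|\le c|z|+C|\sigma|$.

Every variable in $\Gamma^i_j$ belongs to an earlier channel, so its exponent in (11) is at least $\nu_{i-1}=\nu_i+N_i$. Since $g\ge1$, it follows that $|g^{\nu_i+N_i-j}\Gamma^i_j|\le c|z|+C|\sigma|$. Moreover $|\eta|\le|z|$, so $|v|\le L_\phi|z|+\bar v$. Consequently

$$
\dot z=gMz+R,\qquad |R|\le c|z|+C|\sigma|+\bar v, \tag{16}
$$

where $\dot z=Mz$ is the system (15) with $g=1$, $\Gamma^i_j=0$, $v=0$ and $\sigma=0$. The matrix $M$ is block diagonal by channels and does not depend on $g$.

*The matrix $M$ is Hurwitz.* Consider one channel of $\dot z=Mz$, and drop the hats and the superscript $i$. Then $\xi_j=\xi_1^{(j-1)}$ and $\eta_1^{(d_i)}=\sum_kh_k\xi_1^{(d_i-k)}$. Differentiating the constraint $\sum_ja_j\xi_j+\eta_1=0$ exactly $d_i$ times and using (5), we get

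$$
\Big(\frac{\mathrm d}{\mathrm dt}+1\Big)^{N_i-1+d_i}\xi_1=0 .
$$

So $\xi_1$ and all its derivatives tend to zero. The other variables are linear combinations of these derivatives, because $\eta_1=-\sum_ja_j\xi_j$ and $\eta_{k+1}=\dot\eta_k-h_k\xi_1$. Hence $M$ is Hurwitz. Choose $P$, block diagonal by channels, with $P\ge2I$ and $M^\top P+PM\le-I$.

*The bound on $e$.* The $i$-th block of $e$ equals $g^{-(\nu_i+N_i-1)}\hat\xi^i_1$ if $N_i\ge2$, and $\sigma^i-g^{-\nu_i}\hat\eta^i_1$ if $N_i=1$. Thus $|e|\le|z|+|\sigma|$, and $|e|^2\le2|z|^2+2|\sigma|^2\le V$.

*The derivative of $V$.* Since $\sigma-\zeta$ is linear in $z$, (12) and (16) give

$$
\dot\sigma=q-\ell D\sigma+R',\qquad |R'|\le C\big(|z|+|\sigma|+\bar v\big).
$$

Together with (13), (16) and $V\le|P||z|^2+m|\sigma|^2$, this yields

$$
\begin{aligned}
\dot V+V\le{}&-(g-c)|z|^2-\big(\tfrac\ell2-C\big)|\sigma|^2\\
&+C|z||\sigma|+\big(c|z|+C|\sigma|\big)\bar v+2m|\sigma||q| .
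\end{aligned}
$$

Fix $c$ and $C$ as they appear here. By Young's inequality,

$$
\begin{aligned}
C|z||\sigma|&\le|z|^2+C^2|\sigma|^2,\\
\big(c|z|+C|\sigma|\big)\bar v&\le\varepsilon^2\bar v^2+\varepsilon^{-2}\big(c^2|z|^2+C^2|\sigma|^2\big),\\
2m|\sigma||q|&\le\tfrac\ell4|\sigma|^2+\tfrac{4m^2}{\ell}|q|^2 .
\end{aligned}
$$

Therefore (14) holds with $g_0:=1+c+c^2/\varepsilon^2$ and $\ell_0:=4\big(C+C^2+C^2/\varepsilon^2\big)$. ∎

## References

[1] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, pp. 457–465, 1976.

[2] E. J. Davison, "The robust control of a servomechanism problem for linear time-invariant multivariable systems," *IEEE Trans. Autom. Control*, vol. 21, pp. 25–34, 1976.

[3] C. I. Byrnes and A. Isidori, "Limit sets, zero dynamics, and internal models in the problem of nonlinear output regulation," *IEEE Trans. Autom. Control*, vol. 48, pp. 1712–1723, 2003.

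[4] C. I. Byrnes and A. Isidori, "Nonlinear internal models for output regulation," *IEEE Trans. Autom. Control*, vol. 49, pp. 2244–2247, 2004. arXiv:math/0311223.

[5] L. Marconi, L. Praly, and A. Isidori, "Output stabilization via nonlinear Luenberger observers," *SIAM J. Control Optim.*, vol. 45, pp. 2277–2298, 2007.

[6] A. Isidori and L. Marconi, "Shifting the internal model from control input to controlled output in nonlinear output regulation," in *Proc. 51st IEEE Conf. Decision and Control*, 2012, pp. 4900–4905.

[7] D. Astolfi, A. Isidori, L. Marconi, and L. Praly, "Nonlinear output regulation by post-processing internal model for multi-input multi-output systems," in *Proc. 9th IFAC Symp. Nonlinear Control Systems*, 2013, pp. 295–300.

[8] M. Bin and L. Marconi, "About a post-processing design of regression-like nonlinear internal models," in *Proc. IFAC World Congress*, 2017.

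[9] M. Bin and L. Marconi, "Output regulation by postprocessing internal models for a class of multivariable nonlinear systems," *Int. J. Robust Nonlinear Control*, vol. 30, pp. 1115–1140, 2020. Section and theorem numbers refer to arXiv:2111.12678.

[10] M. Bin and L. Marconi, "'Class-type' identification-based internal models in multivariable nonlinear output regulation," *IEEE Trans. Autom. Control*, 2020, doi:10.1109/TAC.2019.2955668. arXiv:1805.05629.

[11] H. K. Khalil, "Robust servomechanism output feedback controllers for feedback linearizable systems," *Automatica*, vol. 30, pp. 1587–1599, 1994.

[12] M. Fliess, R. Marquez, E. Delaleau, and H. Sira-Ramírez, "Correcteurs proportionnels-intégraux généralisés," *ESAIM Control Optim. Calc. Var.*, vol. 7, pp. 23–41, 2002.

[13] H. Hammouri, G. Bornard, and K. Busawon, "High gain observer for structured multi-output nonlinear systems," *IEEE Trans. Autom. Control*, vol. 55, pp. 987–992, 2010.

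[14] A. R. Teel and L. Praly, "Tools for semiglobal stabilization by partial state and output feedback," *SIAM J. Control Optim.*, vol. 33, pp. 1443–1488, 1995.
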